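# The critical penalty of composite likelihood information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite likelihood information criteria replace the number of parameters by $\operatorname{tr}(JH^{-1})$ and keep the multiplier $c$ of AIC or BIC. We determine how large $c$ must be to protect the true model against an arbitrary list of larger candidates, nested or not. Suppose that $M_k$ candidates have $k$ superfluous parameters and that the eigenvalues of $JH^{-1}$ differ by at most a fixed factor $\kappa$. Then the worst-case probability of selecting the true model passes from zero to one at
$$c\sim 2\max_k\frac{\log M_k}{1+(k-1)/\kappa},$$
whenever this quantity diverges. With unrestricted eigenvalues, the critical penalty is given, up to absolute constants, by a one-sided covering number of the list. For nested lists, exact worst-case probabilities are obtained. The worst cases occur for pairwise likelihood in the Gaussian random-intercept model. There the composite and full likelihood versions of BIC can disagree with probability tending to one, even when the pairwise estimator of the largest model is fully efficient.

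## 1. Introduction

A composite likelihood is built from low-dimensional marginal or conditional densities and is used when the joint density is hard to compute; see Varin *et al.* [16]. Models are usually compared with the criterion CLAIC of Varin and Vidoni [17] or the criterion CLBIC of Gao and Song [9]. Both add to minus twice the composite log-likelihood a multiple $c$ of the effective number of parameters $\operatorname{tr}(JH^{-1})$. The multiplier, $2$ or $\log n$, is borrowed from the full likelihood.

Ng and Joe [10] asked whether these criteria make the same decisions as AIC and BIC. For two nested models of which the smaller is true, they showed that CLBIC is consistent and that CLAIC overfits at least as often as AIC. They observed in a data example that rankings can differ when many close models are compared, and they left non-nested comparisons open. Bennedsen *et al.* [2] also call for a non-nested theory.

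Here we treat every finite list of candidates obtained by adding parameters to the true model, and we find the multiplier at which overfitting stops. With the full likelihood, a candidate with $k$ superfluous parameters overfits with probability roughly $e^{-ck/2}$, so large candidates are nearly harmless. With a composite likelihood, $k$ must be replaced by $1+(k-1)/\kappa$. The main finding is that this loss can occur for enough candidates at once to determine the threshold, however the candidates overlap. For a search over all subsets of $m$ parameters, the threshold moves from $2\log m$ to $2\kappa\log m$.

For the full likelihood, the penalty $2\log m$ is due to Foster and George [7]. Chen and Chen [6] identified $m=\sqrt n$ as the limit of BIC, and Birgé and Massart [4] proved minimal penalty results for several types of lists. For composite likelihood, Gao and Song [9] and Gao and Carroll [8] gave sufficient conditions in which the penalty is inflated by a ratio of largest to average eigenvalue. The upper bound in Theorem 3.1 is a union bound of the same kind as theirs. The new results are the matching lower bound for every list, the covering characterization in Theorem 3.2, and the sharp statements for nested lists in Theorem 3.3. The last of these use the random walk methods that Shibata [12] and Woodroofe [18] applied to AIC.

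Section 2 defines the critical penalty, and Section 3 states the theorems. Section 4 applies them to a mixed-effects model. Section 5 discusses their limits. The proofs are in the appendices.

## 2. Composite likelihood and the critical penalty

### 2.1. Model

There are $n$ independent $d$-variate observations from a model with parameter $(\theta,\zeta)$, where $\zeta\in\mathbb R^m$. The true value of $\zeta$ is $0$. For $S\subset\{1,\dots,m\}$, candidate $S$ restricts $\zeta$ to
$$\mathbb R^S=\{\zeta:\zeta_j=0\text{ for }j\notin S\}.$$
The true model $\emptyset$ competes with a non-empty list $\mathcal L$ of non-empty sets. Write
$$\mathcal L_k=\{S\in\mathcal L:|S|=k\},\qquad M_k=|\mathcal L_k|,\qquad s=\max_{S\in\mathcal L}|S|.$$
Maxima over $k$ are taken over the sizes that occur in $\mathcal L$.

### 2.2. Information criteria

The criterion with multiplier $c$ selects the candidate that minimizes
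$$-2L_{\rm CL}(\hat\theta_S,\hat\zeta_S)+c\,\operatorname{tr}\{J^{(S)}(H^{(S)})^{-1}\}.$$
Here $L_{\rm CL}$ is the composite log-likelihood, $H^{(S)}$ is its expected negative Hessian under candidate $S$, and $J^{(S)}$ is the covariance matrix of its score. CLAIC has $c=2$ and CLBIC has $c=\log n$.

From now on, $H$ denotes $H_{\zeta\zeta}-H_{\zeta\theta}H_{\theta\theta}^{-1}H_{\theta\zeta}$, and $J$ denotes the covariance matrix of the profile score $\nabla_\zeta-H_{\zeta\theta}H_{\theta\theta}^{-1}\nabla_\theta$. Both are assumed positive definite. With $U\sim N(0,J)$, put
$$Q_S=U_S^TH_S^{-1}U_S,\qquad T_S=\operatorname{tr}(J_SH_S^{-1}),\tag{2.1}$$
where the subscript $S$ indicates a subvector or principal submatrix.

For fixed $m$, the usual quadratic expansion [10, Appendix A] shows that the criterion for $\emptyset$ minus the criterion for $S$ converges in law to $Q_S-cT_S$, jointly in $S$. Our theorems concern the quantities (2.1). For the model of Section 4 these describe the criterion exactly, so there $m$ may grow with $n$.

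### 2.3. Critical penalty

The true model is selected when $R^2\le c$, where
$$R=\max_{S\in\mathcal L}R_S,\qquad R_S=(Q_S/T_S)^{1/2}.$$
For $1\le\kappa\le\infty$, call $(H,J)$ *admissible* if the largest eigenvalue of $JH^{-1}$ is at most $\kappa$ times the smallest. A correctly specified full likelihood has $\kappa=1$, and $\kappa=\infty$ imposes no restriction. Define
$$P(c)=\inf_{(H,J)\text{ admissible}}\Pr(R^2\le c),\qquad c^*=c^*(\mathcal L,\kappa)=\inf\{c:P(c)\ge1/2\}.$$
Equivalently, $c^*$ is the supremum of the median of $R^2$ over admissible pairs. Finally, put
$$D_k=1+(k-1)/\kappa .$$

We write $C$ for positive absolute constants, whose values may change, and $\asymp$ for equality up to such constants.

## 3. Main theorems

The first result shows that $c^*$ is a sharp threshold.

**Proposition 3.1.** *Let $\Phi$ be the standard normal distribution function. Then $P(c)\ge\Phi(\sqrt c-\sqrt{c^*})$ for $c\ge c^*$, and $P(c)\le\Phi(\sqrt c-\sqrt{c^*})$ for $c<c^*$.*

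If $\sqrt c-\sqrt{c^*}\to\infty$, the true model is therefore selected with probability tending to one for all admissible pairs. If $\sqrt c-\sqrt{c^*}\to-\infty$, this probability tends to zero for some of them.

**Theorem 3.1 (Critical penalty of an arbitrary list).** *Let*
$$\Gamma=\max_k\frac{\log M_k}{D_k}.$$
*For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $m$, $\mathcal L$ and $\kappa$,*
$$|c^*-2\Gamma|\le\eta\,\Gamma+C_\eta\min(\kappa,s).$$
*In particular, suppose that $\kappa$ or $s$ is bounded along a sequence of lists. Then $c^*$ is bounded if and only if $\Gamma$ is bounded, and $c^*\sim2\Gamma$ when $\Gamma\to\infty$.*

To first order, only the number of candidates of each size matters. Overlap between candidates gives no protection in the worst case.

When both $\kappa$ and $s$ are large, counting candidates can give the wrong answer. The correct measure of the size of a family $\mathcal A$ of sets is then the following. Let $r(\mathcal A)$ be the least integer $r\ge0$ for which there is a family $\mathcal W$ of at most $e^r$ sets such that
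$$\text{every }S\in\mathcal A\text{ lies in some }W\in\mathcal W\text{ with }|W\setminus S|\le r.\tag{3.1}$$
The covering is one-sided, since $W$ must contain $S$. For example, the $m$ singletons have $r\sim\log m$, whereas their complements have $r\le1$. In general,
$$\tfrac12(\log M_k-k)\le r(\mathcal L_k)\le\lceil\log M_k\rceil,\tag{3.2}$$
because one $W$ serves at most $2^{k+r}$ members of $\mathcal L_k$, and because $\mathcal W=\mathcal L_k$ is allowed.

Let $\nu_k$ be the number of distinct sizes, not exceeding $k$, that occur in $\mathcal L$. Put
$$\Delta=1+\max_k\frac{r(\mathcal L_k)}{D_k},\qquad \Lambda=\max_k\frac{\log\nu_k}{D_k}.$$
Since $\nu_k\le k$ and $D_k\ge\max(1,k/\kappa)$,
$$\Lambda\le\min(1+\log\kappa,\ \log s).\tag{3.3}$$

**Theorem 3.2 (Bounds uniform in $\kappa$).**

1. *For every list and every $\kappa$, $\quad C^{-1}\Delta\le c^*\le C(\Delta+\Lambda)$.*
2. *For every list, $\quad c^*(\mathcal L,\infty)\asymp1+r(\mathcal L)$.*
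3. *For the list of all non-empty subsets, $c^*\asymp\kappa'\log(em/\kappa')$, where $\kappa'=\min(\kappa,m)$.*

Nested lists have one candidate of each size, and for them more can be said. Let $q=\Pr(\chi_1^2>c)$, so that $q\approx0.157$ for CLAIC.**Theorem 3.3 (Nested candidates).** *Let $\mathcal L$ consist of the sets $\{1,\dots,k\}$, $1\le k\le m$.*

1. *For $\kappa=\infty$ and $c\ge2$, $\quad P(c)=(1-q)^m$.*
2. *As $\min(m,\kappa)\to\infty$, $\quad c^*\sim2\log\min(m,\log\kappa)$.*
3. *Let $H$ be diagonal, let the $m$ parameters enter in a uniformly random order, and let $\hat k$ be the number selected. For $c\ge2$,*
$$\inf_J\Pr(\hat k=0)=\prod_{j=1}^m\Bigl(1-\frac qj\Bigr).$$
*For $c=2$ and every $J$,*
$$\sum_{k=1}^m\Pr(\chi_k^2>2k)\le\mathrm E\,\hat k\le mq .$$
*The lower bound is the value for AIC, and the upper bound is the supremum over $J$.*

AIC selects the true member of a nested list with limiting probability above $0.71$, however long the list is [12, 18]. No such guarantee holds for CLAIC. Its worst-case probability decays exponentially in $m$, and like $m^{-q}$ in the randomly ordered problem of part (3).

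Ng and Joe's ordering of the two selection probabilities does not extend to longer lists. If $H=I$ and $J\to\mathbf 1\mathbf 1^T$, all the $R_S$ coincide in the limit. CLAIC then selects the true model with probability $1-q$, which exceeds the value for AIC when $m\ge2$. Part (3) shows that their ordering survives for the expected number of superfluous parameters, averaged over the order of entry.

Table 1 collects some consequences of the three theorems.

**Table 1.** Critical penalty as $m$ or $v$ tends to infinity, with $t$ fixed.

| Candidates | Full likelihood | Fixed $\kappa$ | $\kappa=\infty$ |
|---|---|---|---|
| $m$ nested models | bounded | bounded | $2\log m$ |
| Subsets of size at most $t$ | $2\log m$ | $\dfrac{2t\kappa}{\kappa+t-1}\log m$ | $2t\log m$ |
| All subsets | $2\log m$ | $2\kappa\log m$ | order $m$ |
| Spanning trees on $v$ vertices, one parameter per edge | $2\log v$ | $2\kappa\log v$ | $2v\log v$ |
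| Subsets omitting at most $t$ parameters | bounded | bounded | bounded |

## 4. Gaussian linear mixed-effects model

Consider the random-intercept model of [10, Example 1], with the variance parameters taken as known:
$$Y_i\sim N(x_i\zeta,\Sigma),\qquad \Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad i=1,\dots,n.$$
The cluster size is $d\ge3$, the correlation satisfies $0<\rho<1$, and the $x_i$ are fixed $d\times m$ matrices which together have rank $m$. We use the pairwise likelihood with equal weights.

**Proposition 4.1.** *In this model, (2.1) describes the criteria exactly. Every design gives an admissible pair for*
$$\kappa=\frac{(d-1)\{1+(d-1)\rho\}}{d-1+\rho}.\tag{4.1}$$
*Conversely, if $n\ge m$, every admissible pair arises from some design, up to a scalar multiple of $J$, which does not affect the law of $R$.*

The worst case in Section 3 is thus exactly the worst case over covariate designs in one standard model. The number (4.1) is close to the design effect $1+(d-1)\rho$ of cluster sampling.

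**Corollary 4.1 (CLBIC versus BIC).** *Fix $d$, $\rho$ and $a>0$. Search all subsets of $m=\lfloor n^a\rfloor$ covariates, with true value $\zeta=0$.*

1. *If $a<1/(2\kappa)$, both BIC and CLBIC select the true model with probability tending to one, uniformly over designs.*
2. *If $1/(2\kappa)<a<1/2$, BIC still does so. However, there are designs for which the probability that CLBIC agrees with BIC tends to zero. They can be chosen so that the pairwise estimator of $\zeta\in\mathbb R^m$ is fully efficient.*

For the values $d=4$ and $\rho=0.5$ used in [10], $\kappa=15/7$. BIC then tolerates about $n^{1/2}$ irrelevant covariates, whereas CLBIC is guaranteed to tolerate only about $n^{7/30}$.

**Example 1 (Groups of similar covariates).** Divide the covariates into $k$ equal groups, with $k\ge2$ fixed. Let $F_{ij}=1-1/k$ within groups and $F_{ij}=-1/k$ between groups, and take
$$H=F+\varepsilon^2I,\qquad J=F+\kappa\varepsilon^2I.$$
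Covariates in one group share their within-cluster variation, and each has a small cluster-level part of its own.

If $S$ contains one covariate from each group, the within-cluster parts cancel in their sum. Write $U=F^{1/2}Z'+\varepsilon\sqrt\kappa\,Z$, with $Z$ and $Z'$ independent standard normal vectors. Then
$$Q_S\ge\frac{\kappa}{k}\Bigl(\sum_{j\in S}Z_j\Bigr)^2,\qquad T_S=\kappa+(k-1)\frac{1+\kappa\varepsilon^2}{1+\varepsilon^2}.$$
Choosing the largest $Z_j$ in each group gives $R^2\ge\{2k\kappa/T_S-o_p(1)\}\log m$. The coefficient is close to $2\kappa$ when $\varepsilon$ is small and $k$ is large. Here $\varepsilon$ does not depend on $m$, so candidates of bounded size have bounded condition numbers.

## 5. Discussion

The trace $\operatorname{tr}(JH^{-1})$ gives the correct mean for the composite likelihood ratio statistic of each candidate. Selection from a long list depends on the upper tails of these statistics. Theorems 3.1 and 3.2 measure the resulting discrepancy. In particular, the inflation of the penalty in the sufficient conditions of [8, 9] cannot be removed in general. Applying Theorem 3.1 to each $\mathcal L_k$ gives the corresponding requirement when the multiplier is allowed to depend on the size of the model.

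These are worst-case results, and a particular design may need a smaller penalty. If $H$ is diagonal, then $R^2\le\max_jU_j^2/J_{jj}$, so $2\log m$ is enough for every $J$. The factor $\kappa$ needs both collinearity and unequal eigenvalues. Worst cases over collinear designs play a similar role in the post-selection inference of Berk *et al.* [3].

Three questions are not settled here.

* When $\kappa$ is finite but unbounded and $\Lambda$ is much larger than $\Delta$, the bounds of Theorem 3.2(1) do not match. Theorem 3.3(2) resolves this case for the nested list, where the answer can lie strictly between them.
* We have studied overfitting only, and not candidates that omit a non-zero parameter.
* Outside Gaussian linear models, letting $m$ grow with $n$ requires uniform control of the quadratic expansion and of the estimates of $H$ and $J$.

## Appendix A: Proofs

### A.1. Notation and standard facts

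Choose an invertible $X$ with $X^TX=H$, and put $V=X^{-T}JX^{-1}$. This matrix has the same eigenvalues as $JH^{-1}$. Rescale $J$ so that the smallest is $1$. Let $P_S$ be the orthogonal projection onto $X\mathbb R^S$, and let $Z$ be a standard normal vector. Then we may take
$$Q_S=\|P_SV^{1/2}Z\|^2,\qquad T_S=\operatorname{tr}(P_SV).$$
If $|S|=k$, the $k$ non-zero eigenvalues of $P_SVP_S$ lie in $[1,\kappa]$. The largest is therefore at most $T_S/D_k$. Consequently,
$$\mathrm ER_S\le1,\qquad R_S\text{ is a }D_k^{-1/2}\text{-Lipschitz function of }Z.\tag{A.1}$$

We use the following facts about an $L$-Lipschitz function $f$ of $Z$; see [5].

* $\Pr(f>\mathrm Ef+x)\le\exp(-x^2/2L^2)$ for $x\ge0$.
* The median of $f$ is within $L$ of its mean.
* The expected maximum of $N$ such functions exceeds the largest of their means by at most $L\sqrt{2\log N}$.

Let $\mu(N)$ be the expected maximum of $N$ independent standard normal variables. It is non-negative, it is positive for $N\ge2$, and $\mu(N)^2\sim2\log N$.

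The lower bounds use an auxiliary quantity. A *configuration* for $\mathcal L_k$ consists of a non-empty subfamily $\mathcal A\subset\mathcal L_k$ and a subspace $\mathcal N\subset\mathbb R^m$ with an arbitrary inner product, such that $\mathcal N\cap\mathbb R^S$ is one-dimensional for every $S\in\mathcal A$. Let $u_S$ be a unit vector in this line, and define
$$w_k=\sup\ \mathrm E\max_{S\in\mathcal A}\langle u_S,Z\rangle ,\tag{A.2}$$
where $Z$ is standard normal in $\mathcal N$ and the supremum is over configurations and choices of $u_S$.

### A.2. Proof of Proposition 3.1

By (A.1), $R$ is a non-zero $1$-Lipschitz seminorm of $Z$, so its law is continuous. Let $R_0$ be its median. The Gaussian isoperimetric inequality gives
$$\Pr(R\le R_0+x)\ge\Phi(x),\qquad \Pr(R\le R_0-x)\le\Phi(-x),\qquad x\ge0.$$
Both assertions follow because the supremum of $R_0$ over admissible pairs is $\sqrt{c^*}$. ∎

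### A.3. Proof of Theorem 3.1

By (A.1),
$$\mathrm E\max_{S\in\mathcal L_k}R_S\le1+(2\log M_k/D_k)^{1/2}\le1+\sqrt{2\Gamma}.$$
Lemma A.1 gives $\sqrt{c^*}\le\sqrt{2\Gamma}+1+2\sqrt{\Lambda+1}$. By (3.3), $\Lambda\le\min(\kappa,s)$. Squaring proves the upper bound.

For the lower bound, Lemma A.3 with $S_0=\emptyset$ and $t=k$ gives
$$w_k^2\ge(2-\eta/2)\log M_k-C_\eta k.$$
Apply Lemma A.2 and the inequality $(w-1)_+^2\ge(1-\eta/4)w^2-4/\eta$, valid for $w\ge0$. After enlarging $C_\eta$,
$$c^*\ge\frac{(2-\eta)\log M_k-C_\eta k}{D_k}.$$
Since $k/D_k\le\min(\kappa,s)$, maximizing over $k$ completes the proof. ∎

### A.4. Proof of Theorem 3.2

*Upper bound in (1).* Fix $k$. Put $r=r(\mathcal L_k)$, and take $\mathcal W$ as in (3.1), discarding unused sets. For $W\in\mathcal W$, let $\Pi$ project onto the leading $|W|-k\le r$ right singular vectors of $P_WV^{1/2}$. Every $S\subset W$ with $|S|=k$ satisfies
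$$\|P_SV^{1/2}Z\|\le(T_S/D_k)^{1/2}\|\Pi Z\|+\|P_WV^{1/2}(I-\Pi)Z\|.$$
The last term does not depend on $S$. Its mean square is the sum of the $k$ smallest eigenvalues of the compression of $V$ to $X\mathbb R^W$. By Ky Fan's minimum principle, this sum is at most $T_S$ for every such $S$. Hence
$$\mathrm E\max_{S\subset W,\ |S|=k}R_S\le1+\sqrt{r/D_k}.$$
Each of these maxima is $D_k^{-1/2}$-Lipschitz, and there are at most $e^r$ of them. It follows that
$$\mathrm E\max_{S\in\mathcal L_k}R_S\le1+(1+\sqrt2)\sqrt{r/D_k}.$$
Lemma A.1 now gives $c^*\le C(\Delta+\Lambda)$.

*Lower bound in (1).* Taking $J=H$ shows that $c^*$ is at least the median of $\chi_k^2/k$ for some $k$. Thus $c^*\ge C^{-1}$. By Lemma A.2, it is enough to prove $w_k^2\ge r/C$ whenever $r=r(\mathcal L_k)$ exceeds an absolute constant.

Let $C_1$ be the constant of Lemma A.3 for $\eta=1$, and put $h=\lfloor r/(2C_1+6)\rfloor$. We may assume $h\ge1$. Choose a maximal subfamily $\mathcal P\subset\mathcal L_k$ whose distinct members satisfy $|S\setminus S'|>h$.

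If $|\mathcal P|\ge e^h$, Lemma A.4 gives $w_k^2\ge h/C$, as required.

Suppose instead that $|\mathcal P|<e^h$. By maximality, each $S\in\mathcal L_k$ has a centre $S_0\in\mathcal P$ with $|S\setminus S_0|=|S_0\setminus S|\le h$. The set $S\cup S_0$ contains $S$ and has at most $h\le r-1$ further elements. By the minimality of $r$, more than $e^{r-1}$ distinct sets $S\cup S_0$ must occur.

Therefore, for some $S_0$ and some $t\le h$, the number of distinct sets $S\setminus S_0$ of size $t$ exceeds
$$\frac{e^{r-1}}{e^h(h+1)}\ge e^{r-1-2h}.$$
This number is greater than one, so $t\ge1$. Lemma A.3 gives
$$w_k^2\ge r-1-2h-C_1h\ge r/2 .$$

*Proof of (2).* Now $D_k=1$ and $\Lambda=\log\nu$, where $\nu=\nu_s$. By Lemma A.5, $c^*$ is at least the median of the maximum of $\nu$ independent $\chi_1^2$ variables. Hence $c^*\ge\Lambda/C$, and part (1) gives $c^*\asymp\Delta+\Lambda$.

Clearly $r(\mathcal L_k)\le r(\mathcal L)$. One set $W$ in (3.1) serves at most $r+1$ sizes, so $\log\nu\le2r(\mathcal L)$. Conversely, combining the covers for the separate sizes gives
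$$r(\mathcal L)\le\max_kr(\mathcal L_k)+\lceil\log\nu\rceil.$$
Thus $\Delta+\Lambda\asymp1+r(\mathcal L)$.

*Proof of (3).* We have $\log\binom mk\le k\log(em/k)$, and the right side increases in $k\le m$. Since $D_k\ge\max(1,k/\kappa)$, inequalities (3.2) and (3.3) give $\Delta+\Lambda\le C\kappa'\log(em/\kappa')$.

For the lower bound we may assume $m\ge200$. Take $k=\lceil\kappa'/200\rceil$, so that $k\le m/100$ and $D_k\le2$. Since $\log\binom mk\ge k\log(m/k)$, (3.2) gives
$$r(\mathcal L_k)\ge\tfrac14k\log(em/k)\ge C^{-1}\kappa'\log(em/\kappa').$$
Apply part (1). ∎

### A.5. Proof of Theorem 3.3

We use four published results.

* Royen [11]: under a centred Gaussian law, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities.
* Székely and Bakirov [15]: a non-zero positive semidefinite quadratic form $Q$ in centred Gaussian variables satisfies $\Pr(Q>c\,\mathrm EQ)\le\Pr(\chi_1^2>c)$ for $c\ge1.54$.
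* Ng and Joe [10, Appendix A]: if such a form has rank $k$, then $\Pr(Q>2\,\mathrm EQ)\ge\Pr(\chi_k^2>2k)$.
* Spitzer [14] and Sparre Andersen [13]: arrange $m$ real numbers in uniformly random order, and form their partial sums, starting from zero. The largest partial sum has the same law as the sum of the positive parts of the totals over the cycles of a uniform random permutation. The first position of the largest partial sum has the same law as the number of positive partial sums.

*Proof of (1).* Each event $\{Q_S\le cT_S\}$ is symmetric and convex in $U$ and has probability at least $1-q$. Thus $P(c)\ge(1-q)^m$. Lemma A.5 gives the reverse inequality.

*Proof of (2).* Index the candidates by their sizes. By (A.1), $\sqrt{c^*}\le2+\sqrt{2\log m}$.

For the upper bound in terms of a finite $\kappa$, fix $\delta>0$. Both $Q_k$ and $T_k$ are non-decreasing in $k$, and $T_1\ge1$. Divide the indices into the blocks
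$$\{k:(1+\delta)^i\le T_k<(1+\delta)^{i+1}\},\qquad i\ge0.$$
If $k_i$ is the last index of a non-empty block, then $R_k\le\sqrt{1+\delta}\,R_{k_i}$ throughout the block. The squared Lipschitz constant of $R_{k_i}$ is at most $\min\{1,\kappa(1+\delta)^{-i}\}$. For $x\ge1$,
$$\Pr\{R>\sqrt{1+\delta}\,(1+x)\}\le\sum_{i\ge0}\exp\Bigl[-\frac{x^2}{2}\max\Bigl\{1,\frac{(1+\delta)^i}{\kappa}\Bigr\}\Bigr]\le C_\delta(1+\log\kappa)e^{-x^2/2}.$$
As $\delta$ is arbitrary, $c^*\le(2+o(1))\log\log\kappa$.

For the lower bound, fix $A>1$ and put $l=\min(m,1+\lfloor\log\kappa/\log A\rfloor)$. Take $H=I$ and
$$J=\operatorname{diag}(1,A,\dots,A^{l-1},1,\dots,1).$$
This pair is admissible, and $R_k^2\ge(1-1/A)Z_k^2$ for $k\le l$. Hence $c^*\ge(1-1/A)(2+o(1))\log l$. Finally, $\log l\sim\log\min(m,\log\kappa)$, and $A$ is arbitrary.

*Proof of (3).* As $H$ is diagonal,
$$Q_S-cT_S=\sum_{j\in S}(U_j^2-cJ_{jj})/H_{jj}.$$
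Apply Spitzer's identity conditionally on $U$. It shows that $\Pr(\hat k=0)$ is the probability that $Q_S\le cT_S$ for every cycle $S$ of an independent uniform permutation.

Given the permutation, this probability is at least $(1-q)^K$, where $K$ is its number of cycles. The generating function of $K$ gives
$$\mathrm E(1-q)^K=\prod_{j=1}^m\frac{j-q}{j}.$$
For $H=I$ and $J=\operatorname{diag}(A,\dots,A^m)$, we have $Q_S/T_S\to Z_{\max S}^2$ as $A\to\infty$. Distinct cycles have distinct largest elements, so the bound is attained in the limit.

By Sparre Andersen's identity,
$$\mathrm E\,\hat k=\sum_{k=1}^m\binom mk^{-1}\sum_{|S|=k}\Pr(Q_S>cT_S).$$
For $c=2$, each probability lies between $\Pr(\chi_k^2>2k)$ and $q$. The lower value is attained when $J=H$, and the upper value is attained in the limit just described. ∎

### A.6. Technical lemmas

**Lemma A.1 (Combining the sizes).** *If $\mathrm E\max_{S\in\mathcal L_k}R_S\le b$ for all $k$ and all admissible pairs, then $\sqrt{c^*}\le b+2\sqrt{\Lambda+1}$.*

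**Proof.** Let $k_1<k_2<\cdots$ be the sizes that occur. Then $\Lambda D_{k_i}\ge\log i$ and $D_{k_i}\ge1$. By (A.1),
$$\Pr\{R>b+2\sqrt{\Lambda+1}\}\le\sum_i e^{-2(\Lambda+1)D_{k_i}}\le e^{-2}\sum_ii^{-2}<\tfrac12 .\qquad∎$$

**Lemma A.2 (From configurations to information matrices).** *For every $k$ and $\kappa$, $\ c^*\ge(w_k-1)_+^2/D_k$. For finite $\kappa$, this bound is obtained from pairs for which $JH^{-1}$ has no eigenvalues other than $1$ and $\kappa$.*

**Proof.** By monotonicity in $\kappa$, we may assume $\kappa<\infty$. Fix a configuration. Choose a complement $\mathcal N'$ of $\mathcal N$, give it any inner product, and write $b=b'+b''$ with $b'\in\mathcal N'$ and $b''\in\mathcal N$. Define a map from $\mathbb R^m$ onto the orthogonal sum $\mathcal N'\oplus\mathcal N$ by
$$X_\varepsilon b=(b',\varepsilon b'').$$
Put $V=I\oplus\kappa I$, $H=X_\varepsilon^TX_\varepsilon$ and $J=X_\varepsilon^TVX_\varepsilon$. This pair is admissible and has the stated eigenvalues.

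For $S\in\mathcal A$, extend $u_S$ to a basis $u_S,b_2,\dots,b_k$ of $\mathbb R^S$. The vectors $b_2',\dots,b_k'$ are linearly independent, because $\mathcal N\cap\mathbb R^S$ is spanned by $u_S$. The space $X_\varepsilon\mathbb R^S$ is spanned by $(0,u_S)$ and the vectors $(b_i',\varepsilon b_i'')$.

Since this space contains $(0,u_S)$, we have $Q_S\ge\kappa\langle u_S,Z\rangle^2$, with $Z$ standard normal in $\mathcal N$. As $\varepsilon\to0$, the space converges to the span of $(0,u_S)$ and the vectors $(b_i',0)$. Therefore
$$T_S\to\kappa+k-1=\kappa D_k.$$
The median of $\max_{S\in\mathcal A}\langle u_S,Z\rangle$ is at least its mean minus one. Let $\varepsilon\to0$ and take the supremum over configurations. ∎

**Lemma A.3 (Many small differences from one set).** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $S_0$ be any set and let $t\ge1$. If the differences $S\setminus S_0$, $S\in\mathcal L_k$, include $M\ge1$ distinct sets of size $t$, then*
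$$w_k^2\ge(2-\eta)\log M-C_\eta t .$$

**Proof.** *Step 1: colouring.* We use the colour-coding device of Alon *et al.* [1]. Colour the elements outside $S_0$ independently and uniformly with $t$ colours. A set of size $t$ receives all the colours with probability $t!/t^t\ge e^{-t}$. Fix a colouring for which at least $e^{-t}M$ of the given differences receive all the colours.

Write each of these differences as a word $(j_1,\dots,j_t)$, where $j_i$ has colour $i$. Call this set of words $\mathcal V_t$. Let $\mathcal A$ contain one corresponding candidate for each word.

*Step 2: pruning.* Put $\delta=\eta/3$. Given a non-empty set $\mathcal V_i$ of words of length $i$, let $N(a)$ be the number of words of length $i-1$ with at least $a$ extensions in $\mathcal V_i$. Then
$$\sum_{a\ge1}N(a)=|\mathcal V_i|,\qquad \sum_{a\ge1}a^{-1-\delta}\le1+1/\delta.$$
Hence some integer $a_i\ge1$ satisfies
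$$N(a_i)\ge\frac{|\mathcal V_i|}{(1+1/\delta)\,a_i^{1+\delta}}.$$
Let $\mathcal V_{i-1}$ consist of these $N(a_i)$ words. Repeating this for $i=t,\dots,1$ ends with $|\mathcal V_0|=1$. Therefore
$$(1+\delta)\sum_{i=1}^t\log a_i\ge\log M-t-t\log(1+1/\delta).\tag{A.3}$$

*Step 3: the configuration.* Let $\mathcal N$ consist of the vectors that vanish on $S_0$ and whose sums over the $t$ colour classes are equal. For $S\in\mathcal A$, the space $\mathcal N\cap\mathbb R^S$ is spanned by the indicator vector of $S\setminus S_0$.

Choose positive weights $\omega_1,\dots,\omega_t$ with $\sum_i\omega_i^2=1$, and give $\mathcal N$ the inner product
$$\langle b,\tilde b\rangle=\sum_{j\notin S_0}\omega_{\mathrm{colour}(j)}^2\,b_j\tilde b_j .$$
The indicator vectors have unit length. The process in (A.2) has the law of $\sum_i\omega_iZ_{j_i}$, indexed by $(j_1,\dots,j_t)\in\mathcal V_t$, where the $Z_j$ are independent standard normal variables.

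*Step 4: a greedy path.* For each word of $\mathcal V_{i-1}$, fix $a_i$ of its extensions in $\mathcal V_i$. Start from the empty word. At step $i$, choose among the fixed extensions the one whose new letter $j_i$ has the largest $Z_{j_i}$.

The variables of colour $i$ are independent of the earlier choices, so $\mathrm EZ_{j_i}=\mu(a_i)$. Thus $w_k\ge\sum_i\omega_i\mu(a_i)$. Taking the supremum over the weights gives
$$w_k^2\ge\sum_{i=1}^t\mu(a_i)^2 .$$
For some constant $C_\delta$, we have $\mu(a)^2\ge(2-\delta)\log a-C_\delta$ for all $a\ge1$. Combine this with (A.3) and $(2-\delta)/(1+\delta)\ge2-\eta$. ∎

**Lemma A.4 (Many separated candidates).** *Let $h\ge1$ be an integer. If $\mathcal L_k$ contains at least $e^h$ sets such that $|S\setminus S'|>h$ for every distinct pair, then $w_k^2\ge h/C$.*

**Proof.** Let $\mathcal A$ consist of $N=\lceil e^h\rceil$ of these sets. Let $G$ be an $m\times(m-k+1)$ matrix of independent standard normal entries, with rows $g_j$. Take $\mathcal N$ to be the range of $G$, with the inner product that makes $G$ an isometry.

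The vector $Gy$ belongs to $\mathbb R^S$ exactly when $y$ is orthogonal to the $m-k$ rows $g_j$, $j\notin S$. Almost surely these conditions define a line, so we have a configuration.

Suppose that $|S\setminus S'|=t\ge h+1$, and condition on the rows outside $S\cup S'$. Their orthogonal complement has dimension $t+1$. In that space, the line for $S$ is determined by the $t$ rows in $S'\setminus S$, and the line for $S'$ by the $t$ rows in $S\setminus S'$. The two lines are therefore independent and uniformly distributed.

It follows that $\langle u_S,u_{S'}\rangle^2$ has the $\mathrm{Beta}(1/2,t/2)$ law, which is stochastically smaller than $\mathrm{Beta}(1,t/2)$. With $\vartheta=(1-e^{-4})^{1/2}$,
$$\Pr\{|\langle u_S,u_{S'}\rangle|>\vartheta\}\le(1-\vartheta^2)^{t/2}\le e^{-2(h+1)}.$$
There are at most $N^2/2\le e^{2(h+1)}/2$ pairs. Hence for some $G$ all the inner products are at most $\vartheta$ in absolute value. For this $G$, the Sudakov–Fernique inequality [5] gives
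$$w_k\ge\sqrt{1-\vartheta}\ \mu(N)\ge\sqrt{h/C}.\qquad∎$$

**Lemma A.5 (Candidates of distinct sizes).** *For any family of non-empty sets with distinct sizes, there is a sequence of positive definite pairs $(H,J)$ along which the variables $R_S^2$ converge jointly in law to independent $\chi_1^2$ variables.*

**Proof.** Let $p_l=(1^l,2^l,\dots,m^l)^T$ and
$$H=\sum_{l=0}^{m-1}\varepsilon^lp_lp_l^T.$$
For $|S|=k$, let $G_S$ be the invertible Vandermonde matrix whose rows are the restrictions to $S$ of $p_0,\dots,p_{k-1}$. Then
$$H_S=G_S^T\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{k-1})G_S+O(\varepsilon^k).$$
The smallest eigenvalue of the first term has order $\varepsilon^{k-1}$, so the remainder is a relative error of order $\varepsilon$ in the positive semidefinite order. As $\varepsilon\to0$,
$$\varepsilon^{k-1}H_S^{-1}\to v_Sv_S^T,$$
where $v_S$ is the last column of $G_S^{-1}$.

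Regard $v_S$ as a vector in $\mathbb R^m$. It is orthogonal to $p_0,\dots,p_{k-2}$ and satisfies $p_{k-1}^Tv_S=1$. The vectors belonging to distinct sizes are therefore linearly independent. Choose a fixed positive definite $J$ in whose inner product they are orthonormal. Then $R_S^2\to(v_S^TU)^2$, and the variables $v_S^TU$ are independent and standard normal. ∎

## Appendix B: Pairwise likelihood of the mixed-effects model

### B.1. Proof of Proposition 4.1

Up to an additive constant,
$$-2L_{\rm CL}(\zeta)=\sum_i(Y_i-x_i\zeta)^TA(Y_i-x_i\zeta),\qquad A=\frac{(d-1+\rho)I-\rho\mathbf 1\mathbf 1^T}{1-\rho^2}.$$
This is quadratic in $\zeta$, so (2.1) holds exactly with
$$U=\sum_ix_i^TAY_i,\qquad H=\sum_ix_i^TAx_i,\qquad J=\sum_ix_i^TA\Sigma Ax_i.$$
The matrix $\Sigma^{1/2}A\Sigma^{1/2}$ has the eigenvalues
$$\beta_1=\frac{(d-1)\{1+(d-1)\rho\}}{1+\rho}\quad\text{on }\operatorname{span}(\mathbf 1),\qquad\beta_2=\frac{d-1+\rho}{1+\rho}\quad\text{on }\mathbf 1^\perp.$$
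Their ratio is (4.1), and it exceeds one.

Let $\Pi_1$ and $\Pi_2$ project onto these two spaces, and put
$$F_l=\sum_ix_i^T\Sigma^{-1/2}\Pi_l\Sigma^{-1/2}x_i,\qquad l=1,2.$$
The Fisher information is $F_1+F_2$, and
$$H=\beta_1F_1+\beta_2F_2,\qquad J=\beta_1^2F_1+\beta_2^2F_2.$$
Hence $\beta_2H\le J\le\beta_1H$.

Conversely, any admissible pair satisfies these inequalities after $J$ is rescaled. The matrices
$$F_1=\frac{J-\beta_2H}{\beta_1(\beta_1-\beta_2)},\qquad F_2=\frac{\beta_1H-J}{\beta_2(\beta_1-\beta_2)}\tag{B.1}$$
are then positive semidefinite. Since $n\ge m$, we can write $F_l=\sum_{i=1}^nf_{li}f_{li}^T$. Choose a unit vector $e_l$ in the range of $\Pi_l$, and take
$$x_i=\Sigma^{1/2}(e_1f_{1i}^T+e_2f_{2i}^T).$$
This design has the prescribed $H$ and $J$. ∎

### B.2. Proof of Corollary 4.1

For the list of all subsets, $\Gamma\le\kappa\log m$, since $\log M_k\le k\log m$ and $k/D_k\le\kappa$. For each fixed $k$, $\log M_k\sim k\log m$, and $k/D_k\to\kappa$ as $k\to\infty$. Thus $\Gamma\sim\kappa\log m$.

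By Theorem 3.1, the critical penalty is asymptotic to $2a\kappa\log n$ for pairwise likelihood and to $2a\log n$ for the full likelihood. Compare these with $c=\log n$, and apply Propositions 3.1 and 4.1. This proves the statements about selection probabilities.

By Lemma A.2, the unfavourable designs can be chosen so that $JH^{-1}$ has only the eigenvalues $\beta_1$ and $\beta_2$. In coordinates where $H=I$, we then have $J=\beta_1\Pi+\beta_2(I-\Pi)$ for an orthogonal projection $\Pi$. Formula (B.1) gives
$$F_1+F_2=\Pi/\beta_1+(I-\Pi)/\beta_2=J^{-1}=HJ^{-1}H.$$
The Godambe information therefore equals the Fisher information. ∎
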